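# Economical Bases for Causal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A basis for a causal graph is a list of its d-separations such that any distribution satisfying the listed independences satisfies all the others. The width of a basis is the cost of its most expensive conditioning set. We determine the minimum width for every acyclic causal graph, with or without hidden confounders. The answer depends on whether distributions are arbitrary, strictly positive, or non-singular Gaussian. In each case it is given by vertex cuts in moral graphs, and faithfulness is not assumed.

For arbitrary and for positive distributions, we find a minimum width basis of a directed acyclic graph in polynomial time. It has at most one test per non-adjacent pair, and it also minimizes the total cost of the variables conditioned upon. With hidden confounders our algorithm is exponential only in the size of the largest district. When districts are unrestricted, the minimum width for these two classes is NP-hard to approximate within $n^{1-\epsilon}$ on $n$ vertices. For Gaussian distributions, we show that one cheapest d-separator for each separable pair forms a basis, provided ties are broken consistently. This solves optimally the problem of Pearl and Meshkat of testing a model by partial correlations with few regressors.

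## 1 Introduction

A causal graph is a hypothesis about a set of random variables, and each d-separation in the graph is a prediction: if $Z$ d-separates $X$ from $Y$, then $X$ and $Y$ should be independent given $Z$. There may be exponentially many such predictions. To check the hypothesis we therefore use a *graph basis*, a list of predictions that implies all the rest.

The standard basis for a directed acyclic graph (DAG) tests each variable against its predecessors, given its parents. This is expensive when some variable has many parents, because the data must be stratified on all of them at once. Pearl and Meshkat [17] showed that, in linear models, smaller conditioning sets sometimes suffice. Atherton, Ruths and Vetta [2] list the search for economical bases among the motivations for their study of d-separators for multiple setpairs. How economical can a basis be?

We answer this question when the measure of economy is the *width*, the cost of the most expensive conditioning set in the list. There is an easy lower bound, since every separable pair of vertices must be separated by some test. For Gaussian distributions this bound is attained. For general distributions it can be far too small, for two reasons. First, several variables may be dependent although no two of them are. Second, one variable may act as a stand-in for another, so that conditioning on either conceals the influence of both. Our main theorem turns each phenomenon into a cut condition, and shows that these are the only obstructions.

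### 1.1 Overview of the Paper

In Section 2 we define bases, give examples, and discuss earlier work. Section 3 describes some applications. The main result, an exact formula for the minimum width for arbitrary and for positive distributions, is proved in Section 4.

Section 5 concerns computation for these two classes. In Section 5.1 we find optimal bases in polynomial time for DAGs and, more generally, for graphs whose districts have logarithmic size. In Section 5.2 we show that the minimum width is very hard to approximate under unrestricted confounding. Section 6 treats Gaussian distributions, where an optimal basis can be found in polynomial time whatever the confounding.

### 1.2 Graph Theoretic Notation

A *causal graph* $G$ has a set $V$ of $n$ vertices, a set of arcs with no directed cycle, and possibly some *bidirected edges*. A bidirected edge stands for an unobserved common parent of its endpoints. Each vertex $v$ has a positive integer cost $c_v$, and $c(Z)=\sum_{v\in Z}c_v$.

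We write $pa(S)$ for the set of parents of vertices in $S$, and $An(S)$ for the set of their ancestors. Every vertex counts as its own ancestor and descendant. A set $W$ is *ancestral* if $An(W)=W$. A *sink* of $W$ is a vertex of $W$ with no child in $W$. Every vertex of an ancestral set is an ancestor of one of its sinks, and deleting a sink leaves an ancestral set.

The *districts* of an ancestral set $W$ are the connected components formed by the bidirected edges inside $W$. The *family* of a district $D$ is $D\cup pa(D)$. The *moral graph* $H_W$ is the undirected graph on $W$ obtained by making each family a clique. In a DAG all districts are singletons, and this is the usual moral graph. If $W'\subseteq W$ are both ancestral then $H_{W'}$ is a subgraph of $H_W$.

For $C\subseteq W$, let $N_W(C)$ be the set of vertices outside $C$ that are adjacent to $C$ in $H_W$. For non-adjacent vertices $u,v$ of $H_W$, let $\kappa_W(u,v)$ be the minimum cost of a subset of $W\setminus\{u,v\}$ that separates them. We often write $x$ for $\{x\}$. A maximum over the empty set is zero.

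## 2 Graph Bases

### 2.1 Tests and Cuts

A *test* is a triple $(X,Y\mid Z)$ of disjoint vertex sets, and its cost is $c(Z)$. It *holds* in a distribution if $X\perp\!\!\!\perp Y\mid Z$. It is *valid* if $Z$ d-separates $X$ from $Y$ once each bidirected edge is replaced by its unobserved parent. A distribution is *Markov* for $G$ if every valid test holds. Thus we consider only the conditional independences predicted by $G$, and not the further constraints that hidden variables can impose.

We use two standard facts [13, 18]. First, $(X,Y\mid Z)$ is valid if and only if $Z$ separates $X$ from $Y$ in $H_{An(X\cup Y\cup Z)}$. Second, structural equations produce Markov distributions. That is, give each vertex and each bidirected edge an independent noise variable. If each vertex is a function of its parents, its own noise, and the noise on its bidirected edges, then the resulting distribution is Markov.

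A *cut* of an ancestral set $W$ is a test $(A,B\mid Z)$ with $A\cup B\cup Z=W$ and no edge of $H_W$ between $A$ and $B$. The first fact, and the nesting of moral graphs, give:

**Observation 1** *A test $(X,Y\mid Z)$ is valid if and only if some ancestral set $W$ has a cut $(A,B\mid Z)$ with $X\subseteq A$ and $Y\subseteq B$. We may take $W=An(X\cup Y\cup Z)$.* □

For a sink $x$ of $W$, let $Q_W(x)$ be the family of the district containing $x$.

**Observation 2** *A sink $x$ of $W$ and its neighbours in $H_W$ form the clique $Q_W(x)$. Two sinks are adjacent if and only if they lie in the same district. No minimal separator of two vertices of $H_W$ contains a sink.*

**Proof:** As $x$ has no child in $W$, it belongs to only one family. This gives the first two statements. A path with $x$ as an internal vertex can be shortcut within this clique, which gives the third. □

### 2.2 Bases and their Width

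Conditional independence is symmetric, and every distribution obeys

$$X\perp\!\!\!\perp Y\cup Y'\mid Z \iff X\perp\!\!\!\perp Y\mid Z \ \text{ and }\ X\perp\!\!\!\perp Y'\mid Z\cup Y. \tag{1}$$

The two forward implications are called *decomposition* and *weak union*, and the reverse implication is *contraction*. A distribution is *positive* if it has a strictly positive density with respect to a product measure. Positive distributions also obey *intersection*:

$$X\perp\!\!\!\perp Y\mid Z\cup Y' \ \text{ and }\ X\perp\!\!\!\perp Y'\mid Z\cup Y \implies X\perp\!\!\!\perp Y\cup Y'\mid Z. \tag{2}$$

Gaussian distributions, which for us are always non-singular, obey in addition *composition*:

$$X\perp\!\!\!\perp Y\mid Z \ \text{ and }\ X\perp\!\!\!\perp Y'\mid Z \implies X\perp\!\!\!\perp Y\cup Y'\mid Z. \tag{3}$$

See [19] for these rules.

A list of valid tests is a *basis* for a class of distributions if every member of the class that satisfies the list is Markov. Its *width* is the largest cost of a test in the list. Let $w_{\rm all}$, $w_{\rm pos}$ and $w_{\rm lin}$ be the minimum widths of a basis for all, positive, and Gaussian distributions, respectively. Clearly $w_{\rm lin}\le w_{\rm pos}\le w_{\rm all}$.

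### 2.3 Three Examples

The following DAGs have unit costs. The stated values follow from Theorems 1 and 4.

(a) Let $x$ have $r$ parents, each with one private parent of its own. The parent basis has width $r$, but $w_{\rm all}=1$.

(b) Take $x_1,\dots,x_r$, and give every pair of them a private common parent. Any two non-adjacent vertices are separated by at most one vertex, and $w_{\rm lin}=1$. However, $w_{\rm pos}=r-1$. No cheaper test detects a bias in the parity of $x_1,\dots,x_r$.

(c) Take a complete binary tree with $r\ge4$ leaves, directed away from its root, and give the leaves a common child $x$. Then $w_{\rm pos}\le3$, but $w_{\rm all}=r$. Here the internal vertices can stand in for one another.

Width measures only the conditioning set, and the two sides of a test may be large. In general this is unavoidable. Claim 2 below shows that in example (b) every basis for positive distributions has a test involving all the variables.

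Let's compare our problem with earlier work. A cheapest d-separator for a single pair can be found by network flows [1, 20]. The difficulty is to know whether the resulting tests, taken together, imply the model. For linear DAG models, Pearl and Meshkat [17] gave a sufficient condition, which requires each separator to lie closer to one vertex of its pair than the other vertex does; see also [16]. Drton and Perlman [5] shrink conditioning sets for model selection under a faithfulness assumption. Van der Zander, Liśkiewicz and Textor [21] apply separator algorithms to model testing experimentally.

With hidden variables, exponentially many tests may be needed [8]. Richardson [18] gave a basis for this setting, the ordered local Markov property, and Jeong et al. [10] list a basis of this kind with polynomial delay. Under (3), Kang and Tian [11] shorten the list. Under (2) and (3), Sadeghi and Lauritzen [19] show that one test per non-adjacent pair suffices in a maximal graph, if we condition on all the other ancestors of the pair. We know of no published formula for $w_{\rm pos}$ or $w_{\rm all}$, even for DAGs.

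## 3 Applications of Economical Bases

Before giving the proofs, we describe what the results provide.

• **Model Testing.** Suppose we can afford to condition on at most $k$ variables. For a DAG, Theorem 2 decides in polynomial time whether such tests can certify the Markov property. If they can, it lists the tests. If they cannot, the proof of Theorem 1 supplies a non-Markov distribution that passes every one of them.

• **Approximate Models.** In practice tests hold only approximately. For finite-valued variables, $w_{\rm all}$ is exactly the width at which small violations of the cheap tests guarantee small violations of all tests (Corollary 2). This remains so if the distribution is known to be positive.

• **Data Collection.** In the cost model of [2], we pay once for each variable that is ever conditioned upon. This leads to the minimum cost d-super-separator problem, shown there to be NP-hard. For the bases of a DAG, the optimal set of variables is unique and easy to describe, and our bases use exactly this set (Corollary 3).

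• **Reasoning about Independence.** Implication between conditional independence statements is undecidable in general [15]. Nevertheless, the elementary rules above are complete for deriving the Markov property from the valid tests of cost at most $k$ (Corollary 1).

## 4 A Characterization of the Minimum Width

There are two kinds of non-empty ancestral set. We call $W$ *forked* if its sinks lie in at least two districts. In this case define

$$\alpha(W)=\min\{\kappa_W(x,y): x,y \text{ are sinks of } W \text{ in different districts}\}.$$

Otherwise we call $W$ *rooted*. Then $Q=Q_W(x)$ is the same for every sink $x$, and we call it the *core* of $W$. In this case define

$$\beta(W)=\max_{y\in W\setminus Q}\kappa_W(x,y),\qquad \gamma(W)=\max\{c(N_W(C)) : C \text{ is a component of } H_W-Q\}.$$

By Observation 2, $\kappa_W(x,y)$ does not depend on the choice of the sink $x$. In a DAG the rooted sets are just the sets $An(x)$, and the core consists of $x$ and its parents. In general, the sinks of a rooted set form a *head* in the terminology of [6].

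Let $\alpha$ be the maximum of $\alpha(W)$ over all forked sets. Let $\beta$ and $\gamma$ be the maxima of $\beta(W)$ and $\gamma(W)$ over all rooted sets.

**Theorem 1** *For every causal graph,*

$$w_{\rm pos}=\max(\alpha,\beta)\qquad\text{and}\qquad w_{\rm all}=\max(\alpha,\gamma).$$

*The first formula is unchanged if we consider only binary variables, and the second if we consider only finite-valued variables.*

We prove the upper bounds first, and then the two lower bounds.

### 4.1 Building a Basis

For a sink $x$ of an ancestral set $W$, the *local test* is the cut

$$L(W,x)=\big(x,\ W\setminus Q_W(x)\ \big|\ Q_W(x)\setminus x\big).$$

The following lemma is the argument behind the ordered local Markov property [13, 18]. We include its proof because we will need a quantitative form.

**Lemma 1** *If $L(W,x)$ and all cuts of $W\setminus x$ hold, then all cuts of $W$ hold.*

**Proof:** Take a cut $(A,B\mid Z)$ of $W$. The clique $Q_W(x)$ misses one side, say $B$. Then $(A\setminus x,B\mid Z\setminus x)$ is a cut of $W\setminus x$, so it holds. Weak union applied to $L(W,x)$ gives $x\perp\!\!\!\perp B\mid (A\cup Z)\setminus x$. By contraction, $A\cup x\perp\!\!\!\perp B\mid Z\setminus x$. This is the desired statement if $x\in A$, and implies it by weak union if $x\in Z$. □

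So the local tests form a basis. They may be expensive, and our task is to replace each by a few cheap tests. The next claim lets us keep $x$ fixed while we do so.

**Claim 1** *If $W$ is forked and $x$ is any sink of $W$, then there is a sink $y\notin Q_W(x)$ with $\kappa_W(x,y)=\alpha(W)$.*

**Proof:** Let $Z$ have cost $\alpha(W)$ and separate sinks $u$ and $v$. It is a minimal separator, so $x\notin Z$ by Observation 2. The component of $H_W-Z$ containing $x$ misses one of $u$ and $v$. Let $y$ be that sink. □

**Lemma 2** *For all distributions, $L(W,x)$ follows from at most $|W\setminus Q_W(x)|$ valid tests of cost at most $\max(\alpha,\gamma)$. For positive distributions the same is true with $\max(\alpha,\beta)$. Both lists can be found in polynomial time.*

**Proof:** Put $Q=Q_W(x)$ and $W_0=W$. While $W_i$ is forked, use Claim 1 to find a sink $y_i\notin Q$, and a cut of $W_i$ of cost $\alpha(W_i)$ with $x$ and $y_i$ on opposite sides. Add this cut to the list and set $W_{i+1}=W_i\setminus y_i$. Since $y_i\notin Q$, the district of $x$ is unchanged. By weak union, the listed cut gives

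$$x\perp\!\!\!\perp y_i\mid W_{i+1}\setminus x .$$

By contraction, this statement and $L(W_{i+1},x)$ imply $L(W_i,x)$. The process ends at a rooted set $R$ with core $Q$, and it remains to obtain $L(R,x)$.

For positive distributions, list for each $y\in R\setminus Q$ a cheapest cut of $R$ with $x$ and $y$ on opposite sides. It costs at most $\beta(R)$ and gives $x\perp\!\!\!\perp y\mid R\setminus\{x,y\}$. Repeated use of intersection gives $L(R,x)$.

For arbitrary distributions, let $C_1,\dots,C_t$ be the components of $H_R-Q$. For each $j$, list the cut

$$\big(C_j,\ R\setminus(C_j\cup N_R(C_j))\ \big|\ N_R(C_j)\big).$$

It costs at most $\gamma(R)$. Since $N_R(C_j)\subseteq Q\setminus x$, decomposition and weak union give

$$x\perp\!\!\!\perp C_j\mid (Q\setminus x)\cup C_1\cup\dots\cup C_{j-1}.$$

Repeated contraction gives $L(R,x)$.

In both cases we list at most $|W\setminus R|+|R\setminus Q|$ tests. Finding them requires polynomially many minimum vertex cut computations. □

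Lemmas 1 and 2, with Observation 1, prove both upper bounds in Theorem 1.

### 4.2 The Lower Bound for Positive Distributions

Here we use parity distributions, a standard source of counterexamples [7]. For a non-empty set $U\subseteq V$, define a positive distribution on $\{-1,1\}^V$ by

$$P_U(\xi)=2^{-n}\Big(1+\tfrac12\prod_{u\in U}\xi_u\Big).$$

**Claim 2** *A test $(X,Y\mid Z)$ fails in $P_U$ if and only if $U\subseteq X\cup Y\cup Z$ and $U$ meets both $X$ and $Y$.*

**Proof:** If the test omits a vertex of $U$ then its variables are mutually independent. If $U$ misses one side then that side is independent of all other variables. In the remaining case, condition on any value of $Z$. The products over $U\cap X$ and over $U\cap Y$ each have mean zero, but their product has mean $\pm\frac12$. □

**Lemma 3** *Every basis for positive binary distributions has width at least $\max(\alpha,\beta)$.*

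**Proof:** Let $W$ be forked and let $U$ be its set of sinks. A cut of $W$ with sinks on both sides fails in $P_U$, so $P_U$ is not Markov. Hence some test $(X,Y\mid Z)$ of the basis fails. By Claim 2, $An(X\cup Y\cup Z)\supseteq An(U)=W$, and both $X$ and $Y$ meet $U$. As the test is valid, $Z\cap W$ separates two vertices of $U$ in $H_W$. These sinks lie in different districts, so $c(Z)\ge\alpha(W)$.

Now let $W$ be rooted, let $y\in W$ lie outside the core, and let $U$ consist of $y$ and the sinks. A local test of $W$ fails in $P_U$. As before, the basis has a test whose conditioning set $Z$ separates two vertices of $U$ in $H_W$. The sinks are pairwise adjacent, so these two vertices are $y$ and a sink $x$. Thus $c(Z)\ge\kappa_W(x,y)$. □

### 4.3 The Lower Bound for Arbitrary Distributions

In an undirected graph, one makes variables stand in for each other by setting them equal to a common random bit [9]. That is not enough here. Vertices may be adjacent in a moral graph only because they share a child, and a cheap test could then detect that they are equal. Instead we give them independent bits, and pass the differences between these bits down to the sinks.

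**Lemma 4** *Let $W$ be rooted with core $Q$, and let $C$ be a component of $H_W-Q$. There is a finite-valued distribution that is not Markov, but satisfies every valid test whose conditioning set does not contain $N_W(C)$.*

**Proof:** Let $M\subseteq Q$ be the set of sinks of $W$. All variables outside $W$ will be constant, and sums of bits are taken modulo 2.

Take independent uniform bits $b_u$ for each $u\in C$, and $b_e$ for each bidirected edge $e$ inside $W$. The *inputs* of a vertex $v\in W$ are the bits $b_u$ with $u\in C\cap(v\cup pa(v))$, and the bits $b_e$ of the edges at $v$. The *record* of $v$ lists the sum of every two of its inputs, followed by the records of all its parents. Let $\xi_v$ consist of the record of $v$ and, if $v\in C$, the bit $b_v$. These are structural equations, so $\xi$ is Markov. We need two properties of the records.

(i) *For any $u\in C$, the bit $b_u$ is independent of the collection of all records.* Indeed, flipping every bit changes $b_u$ and leaves each record unchanged.

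(ii) *The records of $M$ determine $b_u+b_v$ for all $u,v\in C$.* Every vertex of $W$ is an ancestor of a sink, so the records of $M$ contain all records. As $C$ is connected, we may assume $u$ and $v$ are adjacent in $H_W$. Then they lie in the family of a district $D$, and each of $b_u,b_v$ is an input of some vertex of $D$. Join these vertices by a bidirected path in $D$. Consecutive vertices on the path share an input, so $b_u+b_v$ is a telescoping sum of recorded values.

Fix $u_0\in C$ and call $b_{u_0}$ the *secret*. Given $\xi$, choose bits $(\sigma_m)_{m\in M}$ uniformly at random subject to their sum being the secret. We call these bits *shares*. Let $P$ be the distribution in which each $m\in M$ has the value $(\xi_m,\sigma_m)$, and every other vertex $v$ has the value $\xi_v$.

To see that $P$ is not Markov, consider the cut of $W$ with one side $C$ and conditioning set $N_W(C)$. By Observation 2, $M$ lies on the other side. Thus each side determines the secret. But the vertices of $N_W(C)$ hold only records, so by (i) the secret is still uniform given their values. The cut therefore fails.

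Now take a valid test $(X,Y\mid Z)$ with $N_W(C)\not\subseteq Z$. Deleting the vertices outside $W$ preserves validity and does not affect whether the test holds. So assume that the test lies inside $W$.

If the test omits a sink, then the shares it involves are uniform, mutually independent, and independent of $\xi$. They act as private noise, and the test holds.

Otherwise $An(X\cup Y\cup Z)=W$, and the test extends to a cut $(A,B\mid Z)$ of $W$. The clique $Q$ misses one side, say $B$. If $C\subseteq B$ then $N_W(C)\subseteq Q\cap(B\cup Z)\subseteq Z$, contrary to assumption. Hence $A\cup Z$ contains a vertex of $C$, as well as all of $M$. By (ii), $\xi_{A\cup Z}$ determines the secret. Consequently

$$\sigma\perp\!\!\!\perp \xi_B\mid \xi_{A\cup Z}.$$

We also have $\xi_A\perp\!\!\!\perp\xi_B\mid\xi_Z$, so contraction gives $(\xi_A,\sigma)\perp\!\!\!\perp\xi_B\mid\xi_Z$. Use weak union to move the shares of $M\cap Z$ into the conditioning set. Since $B$ holds no shares, this says that $A\perp\!\!\!\perp B\mid Z$ in $P$. □

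Lemma 4 gives $w_{\rm all}\ge\gamma$, and Lemma 3 gives $w_{\rm all}\ge\alpha$. This completes the proof of Theorem 1. □

The upper bounds used only symmetry and rules (1) and (2). Thus we have:

**Corollary 1** *If the valid tests of cost at most $k$ form a basis for all distributions, then every valid test can be derived from them by symmetry and (1). If they form a basis for positive distributions, then symmetry, (1) and (2) suffice.* □

For finite-valued variables, define the *violation* of $(X,Y\mid Z)$ to be the conditional mutual information $I(X;Y\mid Z)$. This is the measure used by Kenig and Suciu [12] in their study of approximate implication.

**Corollary 2** *Let the variables be finite-valued. If every valid test of cost at most $w_{\rm all}$ has violation at most $\epsilon$, then every valid test has violation at most $\binom n2\epsilon$. In contrast, if $0\le k<w_{\rm all}$, there is a sequence of positive distributions along which the violations of all valid tests of cost at most $k$ tend to zero, while that of some valid test stays bounded away from zero.*

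**Proof:** We have the chain rule

$$I(X;Y\cup Y'\mid Z)=I(X;Y\mid Z)+I(X;Y'\mid Z\cup Y),$$

and all its terms are non-negative. So decomposition and weak union do not increase violations, and contraction adds them. By the proof of Lemma 2, $L(W,x)$ has violation at most $(|W|-1)\epsilon$. By the proof of Lemma 1, the violation of a cut of $W$ is at most that of $L(W,x)$ plus that of one cut of $W\setminus x$. Summing gives the first statement.

For the second, Theorem 1 gives a finite-valued distribution that is not Markov but satisfies all valid tests of cost at most $k$. Mix it with a vanishing amount of the uniform distribution on the product of its state spaces, and use the continuity of mutual information. □

## 5 Finding a Minimum Width Basis

The formulas in Theorem 1 range over exponentially many ancestral sets, even in a DAG. However, we need not examine them all. Lemma 2 never produces a test that costs more than the optimum, so it is enough to apply it to a short list of local tests that forms a basis.

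### 5.1 An Algorithm

**Theorem 2** *Suppose that $G$ has $m$ non-adjacent pairs, and that every district of $V$ has at most $s$ vertices. For all distributions, and for positive distributions, a minimum width basis with at most $2^{s-1}m$ tests can be found in time $2^s$ times a polynomial in the input size. In particular, for a DAG the time is polynomial and there are at most $m$ tests.*

**Proof:** Fix a topological order. By Lemma 1, it suffices to imply $L(W,x)$ whenever $x$ is the last vertex of the ancestral set $W$. Following Richardson [18], we need only the largest $W$ for each possible district of $x$.

Let $D$ contain $x$ and be a subset of the district of $x$ in $V$. Let $S$ be the set of vertices outside $D$ with a bidirected edge to $D$. Let $W_{x,D}$ consist of the vertices no later than $x$ that are not descendants of $S$. This set is ancestral. Keep the pair $(x,D)$ if $D$ is a district of $W_{x,D}$. At most $2^{s-1}$ pairs are kept for each $x$.

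Suppose $W$ has last vertex $x$, and let $D$ be the district of $x$ in $W$. Then $W$ misses $S$ and, being ancestral, misses all descendants of $S$. So $W\subseteq W_{x,D}$, the pair $(x,D)$ is kept, and $L(W_{x,D},x)$ implies $L(W,x)$ by decomposition.

Apply Lemma 2 to $L(W_{x,D},x)$ for each kept pair. The tests obtained form a basis, and by Theorem 1 its width is minimum. Every vertex of $W_{x,D}$ outside the family of $D$ precedes $x$ and is not adjacent to it. This gives the bound on the number of tests. □

Now let's return to d-super-separators. In a DAG write $fa(v)=v\cup pa(v)$. Call a vertex $z$ *essential* if the sets $fa(v)$ that contain $z$ do not form a chain under inclusion.

**Corollary 3** *In a DAG, every basis for any of our three classes conditions on each essential vertex at least once. The bases of Theorem 2 condition on no other vertices. Hence they also minimize the total cost of the variables conditioned upon.*

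**Proof:** If $z$ is not essential then its neighbourhood in every $H_W$ is a clique, so $z$ lies in no minimal separator. Every conditioning set in Lemma 2 is a minimal separator. For $N_R(C_j)$ this is because each of its vertices is adjacent to both $x$ and $C_j$.

Suppose $z$ is essential, and list $z$ and its children in topological order. There are consecutive vertices $u,v$ in this list with $fa(u)\not\subseteq fa(v)$. Choose $p\in fa(u)\setminus fa(v)$, taking $p=u$ if possible. Then $p$ precedes $v$ and is not adjacent to it, and $p\ne z$. Either $u=p$ or $u$ is a parent of $v$, so $u\in An(\{p,v\})$. Thus $z$ is adjacent to both $p$ and $v$ in $H_{An(\{p,v\})}$, and any valid test with $p$ and $v$ on opposite sides conditions on $z$.

Every basis contains such a test. Indeed, a Gaussian distribution whose only non-zero correlation is between $p$ and $v$ is not Markov, but it passes all other tests. □

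### 5.2 A Hardness Result

Unless P = NP, the dependence on $s$ in Theorem 2 cannot be made polynomial, even if we only want a rough estimate of the width. We reduce from the following problem, which Bienstock [4] proved NP-complete; see also [14].

**The Hole Problem:** Given an undirected graph $F$ and two non-adjacent vertices $a,b$ of degree two, is there an induced cycle through $a$ and $b$?

**Theorem 3** *Fix $\epsilon\in(0,1)$. For causal graphs with bidirected edges and unit costs, it is NP-hard to distinguish the case $w_{\rm all}\le1$ from the case $w_{\rm pos}\ge n^{1-\epsilon}$.*

**Proof:** If $a$ and $b$ have a common neighbour, then the cycle must use it, and a shortest path computation solves the instance. So assume the neighbours $p,q$ of $a$ and $p',q'$ of $b$ are four distinct vertices. A *crossing* of $F-\{a,b\}$ is a pair of disjoint paths from $\{p,q\}$ to $\{p',q'\}$ with no edge between them. The required cycle exists if and only if there is a crossing.

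Let $f$ be the number of vertices of $F$ and put $r=f^{\lceil1/\epsilon\rceil}$. Chain together $r-1$ copies of $F-\{a,b\}$, so that in copy $i$ the vertices $p,q,p',q'$ are $p_i,q_i,p_{i+1},q_{i+1}$. Make all these edges bidirected. For $1\le i\le r$, add a *source* $z_i$ with arcs to $p_i$ and $q_i$. This is the graph $G$. It has $n\le rf$ vertices, so $r\ge n^{1-\epsilon}$. Note that only the sources have children.

Suppose there is a crossing. Using it in every copy gives two bidirected paths with no edge between them. Each path contains one of $p_i,q_i$ for every $i$. Let $W$ consist of these paths and all the sources. Then $W$ is forked, its sinks are the vertices of the paths, and every source is adjacent to every sink in $H_W$. So $w_{\rm pos}\ge\alpha(W)=r$.

Suppose there is no crossing. Every vertex of a rooted set is a sink or a parent of one, so the set equals its core. Hence $\gamma=0$. Next let $W$ be forked, and let $Z$ be a minimal separator of two sinks $x,y$ in $H_W$. By Observation 2, $Z$ consists of sources. Assume for a contradiction that $z_i,z_j\in Z$ with $i<j$.

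Let $A$ and $B$ be the components of $H_W-Z$ containing $x$ and $y$. By minimality, each is adjacent to both $z_i$ and $z_j$. Every edge of $H_W$ lies in the family of a district of non-source vertices. Such a district misses $Z$, so if its family meets $A$ then the district lies inside $A$. It follows that $A$ is connected in the underlying graph of $G$, and contains a child of $z_i$ and a child of $z_j$.

A path in $A$ between these children has a subpath inside copy $i$ from $\{p_i,q_i\}$ to $\{p_{i+1},q_{i+1}\}$. The same holds for $B$. No edge joins $A$ to $B$, so the two subpaths form a crossing, a contradiction. Thus $\alpha\le1$, and $w_{\rm all}\le1$ by Theorem 1. □

An ancestral set certifies a lower bound on the width, and the certificate can be checked by minimum cut computations. So deciding whether $w_{\rm pos}\le k$, or whether $w_{\rm all}\le k$, is coNP-complete, even for $k=1$.

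## 6 Bases for Linear Models

We end with the original setting of Pearl and Meshkat, where each test concerns a single partial correlation. Call a pair of vertices *separable* if it has a d-separator. As in Corollary 3, any Gaussian basis must put each separable pair on opposite sides of some test. The best we can hope for is therefore to use a cheapest separator for every pair.

An arbitrary choice of cheapest separators does not work. Take a complete DAG on $v_1,v_2,v_3$, add the paths $v_i\to p_i\to y$, and use unit costs. The tests

$$(y,v_1\mid p_1,v_2,v_3),\qquad (y,v_2\mid v_1,p_2,p_3),\qquad (y,v_3\mid p_1,p_2,p_3)$$

all use cheapest separators. Let the $p_i$ and $e_1,\dots,e_4$ be independent standard normal variables, and set

$$v_1=e_1,\quad v_2=e_1+e_2,\quad v_3=e_1+2e_2+e_3,\quad y=e_1-e_3+e_4.$$

The residuals of $v_1,v_2,v_3$ in the three tests are $(e_1-e_2+e_3)/3$, $e_2$ and $v_3$, and each is uncorrelated with $y$. All valid tests that omit $y$ also hold. Yet $y$ is correlated with $v_1$ given its parents.

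The remedy is to break ties consistently. Order all subsets of $V$ by cost, resolving ties in any fixed way. For each separable pair $u,v$, let $Z_{uv}$ be its *first* d-separator in this order. The rule is analogous to the hierarchical choice of margins of Bergsma and Rudas [3].

**Theorem 4** *For every causal graph, the tests $(u,v\mid Z_{uv})$ form a basis for the distributions obeying intersection and composition, and in particular for Gaussian distributions. Hence $w_{\rm lin}=\max c(Z_{uv})$. Such a basis can be found in polynomial time.*

**Proof:** If $Z$ d-separates $u$ and $v$ then so does $Z\cap An(\{u,v\})$. So $Z_{uv}$ is a minimum cost separator in $H_{An(\{u,v\})}$. For the algorithm, replace the cost $c_v$ of the $i$th vertex by $2^nc_v+2^{i-1}$. This resolves all ties, and each $Z_{uv}$ is found by one minimum cut computation.

Suppose the listed tests hold. We show by induction on $|W|$ that all cuts of each ancestral set $W$ hold. By the induction hypothesis and Observation 1:

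(∗) Every valid test inside $W$ that omits a sink of $W$ holds.

By Lemma 1, it suffices to prove $L(W,x)$ for one sink $x$. There are three cases.

(i) *$W$ is forked.* Take sinks $x,y$ in different districts. If they are the only sinks, then $W=An(\{x,y\})$ and we let $Z=Z_{xy}$. Otherwise let $Z$ be any minimal separator of $x$ and $y$ in $H_W$. Take a cut $(A,B\mid Z)$ of $W$ with $x\in A$ and $y\in B$. Since $Z$ contains no sink, each test $(a,b\mid Z)$ with $a\in A$ and $b\in B$ either omits a sink or is listed. So the cut holds by composition, and $x\perp\!\!\!\perp y\mid W\setminus\{x,y\}$. By (∗), $L(W\setminus y,x)$ holds. Contraction gives $L(W,x)$.

(ii) *$W$ is rooted with core $Q$, and its set $M$ of sinks has at least two members.* For $m\in M$ and $v\in W\setminus Q$, the test $(m,v\mid Q\setminus M)$ is valid and omits a sink. Composition gives $M\perp\!\!\!\perp W\setminus Q\mid Q\setminus M$, and weak union gives $L(W,x)$.

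(iii) *$W$ has a unique sink $x$.* We prove that

$$x\perp\!\!\!\perp y\mid W\setminus\{x,y\}\qquad\text{for all } y\in W\setminus Q_W(x), \tag{4}$$

by induction on the position of $Z_{xy}$ in the order. Intersection then gives $L(W,x)$.

Put $Z=Z_{xy}$. Let $A$ be the component of $H_W-Z$ containing $x$, and let $B=W\setminus(A\cup Z)$. The set $Z$ d-separates $x$ from every $b\in B$. So $B=B_1\cup B_2$, where $Z_{xb}=Z$ for $b\in B_1$, and $Z_{xb}$ comes before $Z$ for $b\in B_2$.

By (∗), $A\setminus x\perp\!\!\!\perp B\mid Z$. Together with the listed tests and composition, this gives

$$A\perp\!\!\!\perp B_1\mid Z .$$

By weak union it also gives $A\setminus x\perp\!\!\!\perp B_2\mid Z\cup B_1$. The inner induction hypothesis and intersection give $x\perp\!\!\!\perp B_2\mid (A\setminus x)\cup Z\cup B_1$. Contracting these two statements, we obtain

$$A\perp\!\!\!\perp B_2\mid Z\cup B_1 .$$

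One more contraction gives $A\perp\!\!\!\perp B\mid Z$. Since $y\in B$, statement (4) follows by weak union. □

Among bases made of single partial correlations, the basis of Theorem 4 thus has the fewest tests and, for every pair simultaneously, the cheapest set of regressors.
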